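\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}

\title{Prophet Inequalities and Transport Bounds\\ for Sibling-Blind Fine-Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

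\begin{abstract}
Model merging replaces joint training by a sum of updates, each computed
without sight of the other tasks. We determine what this costs for an
arbitrary population of smooth tasks. Suppose some joint procedure
attains mean loss $R$ on $N$ random tasks, and its output has variance
$V$ in the mean curvature metric. For convex losses, $K$ separate
fine-tunes under a curvature penalty, centered and added, attain loss at
most $R+(K-1)V/(2N)$. For a drift-penalized objective this gives a
prophet inequality: merging recovers at least half of the gain of joint
training, and merging $K$ models is as good as training jointly on $2K$
tasks. The constants are sharp. For quadratic losses the procedure is
exactly optimal among additive sibling-blind procedures, while all
diagonal penalties can fail on two tasks. The comparison extends to
non-convex losses. For bounded losses of curvature rank $r$, merging
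handles order $N/r$ tasks, and this order cannot be improved. If the
jointly trained weights have a log-concave law on $\R^d$, merging
handles order $N/\log^2(dN)$ tasks at any rank. The last result follows
from a Bessel-type inequality in Wasserstein distance.
\end{abstract}

\section{Introduction}

Task arithmetic \cite{ilharco} builds a model for $K$ tasks by adding
$K$ separately trained updates to a base model $\theta_0\in\R^d$. Each
update is \emph{sibling-blind}: it is computed before the tasks it will
be combined with are known. Moayedikia \cite{source} asked whether
fine-tuning can be modified so that such updates compose by
construction, and studied a quadratic penalty in a curvature metric for
this purpose. That analysis bounds the curvature term of the
interference and records three gaps. A first-order term escapes the
bound and dominates under strong penalties. The theory cannot tell the
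curvature penalty from an isotropic one. Finally, the merged model is
compared with the penalized experts, which may themselves be poor.

The benchmark that merging is meant to replace is joint training. This
suggests two questions. How much does the best sibling-blind procedure
lose against a procedure that sees all the tasks at once? And which
sibling-blind procedure is best?

We study both questions for tasks drawn independently from an arbitrary
population, with no distributional model for features or labels. A
single algorithm serves throughout. It is the penalized fine-tuning of
\cite{source}, with the mean curvature of the population as metric,
coefficient $K-1$, and a centering step that cancels the first-order
term in expectation (Theorem~\ref{thm:merge}).

For convex losses, this algorithm competes with every joint procedure.
The only charge is $(K-1)/(2N)$ times the variance of the joint solution
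in the mean curvature metric (Theorem~\ref{thm:convex}). When both
sides pay for drift from the base model, the comparison becomes a sharp
prophet inequality (Theorem~\ref{thm:prophet}). For quadratic losses
the algorithm is the exact optimum, and the charge is necessary up to a
constant factor (Theorem~\ref{thm:quadratic}). Its advantage over
isotropic and diagonal penalties is unbounded
(Proposition~\ref{prop:diagonal}), which answers the question raised in
\cite[Remark~5.6]{source}.

Without convexity, the number of tasks drops by at most a factor of the
order of the degrees of freedom of one fine-tuning run
(Theorem~\ref{thm:nonconvex}(a)). Some populations force every
sibling-blind procedure to lose this factor (Theorem~\ref{thm:lower}).
In those populations the joint solutions are scattered over
exponentially many separated clusters. If the law of the joint solution
is instead log-concave, the factor is polylogarithmic, however
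non-convex the losses are (Theorem~\ref{thm:nonconvex}(b)).

The convex results have short proofs, built on the classical Hoeffding
projection. The main technical step is Theorem~\ref{thm:transport}, which
replaces that projection by optimal transport when solutions can no
longer be averaged.

Section~\ref{sec:setting} gives the model and Section~\ref{sec:merge}
the algorithm. Sections~\ref{sec:convex}--\ref{sec:nonconvex} treat
convex, quadratic and non-convex losses. Section~\ref{sec:related}
discusses earlier work, and the appendix contains the proofs.

\paragraph{Notation.} We write $|x|$ for the Euclidean norm and
$\norm{x}_A^2=x^\top Ax$. The symbols $W_2$, $\KL$ and $I(\cdot\,;\cdot)$
denote quadratic Wasserstein distance, relative entropy and mutual
information. The letter $C$ denotes absolute constants. Throughout,
$K\ge2$ and $N\ge1$.

\section{Setting and Assumptions}\label{sec:setting}

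We identify a task with its loss $L:\R^d\to[0,\infty)$. The tasks
$L,L_1,L_2,\dots$ are independent draws from a population, for instance
a finite library with any sampling weights. The population is indexed by
a standard Borel space, and all maps are measurable.

\begin{assumption}[Curvature domination in the mean]\label{ass}
Each loss $L$ is differentiable and has a matrix $H_L\succeq0$ with
\begin{equation}\label{eq:smooth}
L(\theta+z)\le L(\theta)+\nabla L(\theta)^\top z+\tfrac12\norm{z}_{H_L}^2
\qquad\text{for all }\theta,z\in\R^d.
\end{equation}
The \emph{mean curvature} $S=\E H_L$ is finite and positive definite, and
$\E L(\theta_0)<\infty$.
\end{assumption}

This assumption is in force throughout. Assumption~5 of \cite{source},
imposed on all of $\R^d$, is the case in which $H_L$ is the same for all
tasks. Here each task may be stiff in its own directions, and only the
mean enters the penalty.

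For a linearized network with Jacobian $J_x$, one can take
$H_L=\E_xJ_x^\top J_x$ under the squared or cross-entropy loss, where $x$
ranges over the data of the task. For a non-convex instance, train one
weight matrix $W$ of a deep network and freeze the rest. Then
$L(W)=\E_x\phi_x(Wh_x)$, and if $\nabla^2\phi_x\preceq\kappa I$ one can take
$\norm{Z}_{H_L}^2=\kappa\,\E_x|Zh_x|^2$. We speak of the \emph{quadratic
regime} when \eqref{eq:smooth} is always an equality.

\begin{definition}[Joint and blind rules]\label{def:rules}
A \emph{joint rule} for $N$ tasks is a square-integrable random vector
$\Theta=\Theta(L_1,\dots,L_N,\omega)$, where the seed $\omega$ is
independent of the tasks. The rule is \emph{blind} if
\[
\Theta=\theta_0+\sum_{k=1}^N\tau_k(L_k,\omega)
\]
for square-integrable maps $\tau_k$. The \emph{risk} and \emph{spread} of
a rule are
\[
R(\Theta)=\frac1N\sum_{k=1}^N\E L_k(\Theta),\qquad
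V(\Theta)=\E\norm{\Theta-\E\Theta}_S^2 .
\]
\end{definition}

Both kinds of rule may depend on the population. Blind rules cover any
single-task optimizer, regularizer or sparsifier, followed by addition
with weights chosen in advance. A deterministic rule for one task is
written $L\mapsto p_L$, and its spread is $V(p)$.

The spread measures how much a model's behavior on \emph{other} tasks
depends on the tasks it was trained for. In the linearized example, it is
the mean variance of the logits on data from a fresh task. In the
quadratic regime, with $\bar L(\theta)=\E L(\theta)$,
\begin{equation}\label{eq:forget}
\tfrac12V(\Theta)=\E\bar L(\Theta)-\bar L(\E\Theta)
\le\E\bar L(\Theta)-\min\bar L .
\end{equation}
A joint procedure that does bounded harm to unseen tasks therefore has
bounded spread.

\section{The Centered Merge}\label{sec:merge}

For an \emph{anchor} $a\in\R^d$ and a coefficient $\mu>0$, define the
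Moreau envelope and its mean by
\begin{equation}\label{eq:envelope}
L^\mu(a)=\min_\theta\Bigl\{L(\theta)+\frac\mu2\norm{\theta-a}_S^2\Bigr\},
\qquad M_\mu(a)=\E L^\mu(a).
\end{equation}
Let $p_L$ be a measurable choice of minimizer in \eqref{eq:envelope}.

\begin{algorithm}[H]
\caption{Centered merge with anchor $a$ and coefficient $\mu$.}\label{alg}
\begin{algorithmic}[1]
\State Before the tasks arrive, compute the mean expert $\bar p=\E p_L$.
\State Fine-tune each task $k$ separately, obtaining $p_{L_k}$.
\State Return $\hat\theta=\bar p+\sum_{k=1}^K(p_{L_k}-\bar p)$.
\end{algorithmic}
\end{algorithm}

This is a blind rule, with
$\tau_k=p_{L_k}-\bar p+(\bar p-\theta_0)/K$.

\begin{theorem}[Merge bound]\label{thm:merge}
For every anchor, every $\mu>0$ and every $k$,
\begin{equation}\label{eq:merge}
\E L_k(\hat\theta)\le\E L(p_L)+\frac{K-1}{2}\,V(p).
\end{equation}
For $\mu=K-1$ this gives $R(\hat\theta)\le M_{K-1}(a)$. If $a$ minimizes
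$M_\mu$, then $\bar p=a$, so the merge is ordinary task arithmetic from
$a$ with unit weights.
\end{theorem}

\begin{remark}[The first-order term]
Let $\Delta$ bound the loss decrease achieved by each run. The bound of
\cite[Proposition~5.4]{source} at unit weights contains a term
$2(K-1)\Delta$, with no factor $1/\mu$, and a curvature term quadratic in
$K$. It holds for every collection of tasks. For random collections,
\eqref{eq:merge} and $\frac\mu2\norm{p_L-a}_S^2\le\Delta$ bound the whole
expected excess loss by $(K-1)\Delta/\mu$. The experts are still not
stationary for their losses, but the sum of their siblings has mean zero.
\end{remark}

\begin{remark}[Composability]\label{rem:markov}
By Markov's inequality, the expected fraction of tasks with
$L_k(\hat\theta)>\varepsilon$ is at most $R(\hat\theta)/\varepsilon$. With
probability at least $1-KR(\hat\theta)/\varepsilon$ there is no such
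task. The collection is then $\varepsilon$-composable in the sense of
\cite{source}, that is, $L_k(\hat\theta)\le L_k(p_{L_k})+\varepsilon$ for
all $k$.
\end{remark}

\section{Comparison with Joint Training for Convex Losses}\label{sec:convex}

In this section every loss is convex.

\begin{theorem}[Comparison with any joint rule]\label{thm:convex}
Let $\Theta$ be a joint rule for $N$ tasks.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg} for $K$ tasks, with $a=\E\Theta$ and
$\mu=K-1$, satisfies
\[
R(\hat\theta)\le M_{K-1}(a)\le R(\Theta)+\frac{K-1}{2N}\,V(\Theta).
\]
For each $K$ and $N$, no blind rule can guarantee a smaller coefficient
of $V(\Theta)$ on all populations.
\item[(ii)] There is a blind rule for $K$ tasks with risk at most
$R(\Theta)+3(K-1)V(\Theta)/N$ that uses only black-box calls to $\Theta$
and $2N+K$ public sample tasks. It needs no other knowledge of the
population or of $S$.
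\end{itemize}
\end{theorem}

Thus, if $N$ tasks can be fitted jointly with spread $V$, then
$1+\lfloor2\varepsilon N/V\rfloor$ tasks can be merged at additional loss
$\varepsilon$. Neither the dimension nor a condition number appears.

For a comparison on a common objective, apply the penalty of
\cite{source} to the final model, whichever way it was produced:
\[
F_\beta(\Theta)=R(\Theta)+\frac\beta2\,\E\norm{\Theta-\theta_0}_S^2,
\qquad\beta>0.
\]
In the quadratic regime, when $\theta_0$ minimizes $\bar L$, the penalty
at $\beta=1$ is exactly the increase in loss on a fresh task. Let
$F^\star_N$ be the infimum of $F_\beta$ over joint rules for $N$ tasks,
and $F^0$ its infimum over constant models.

\begin{theorem}[Prophet inequality]\label{thm:prophet}
Run Algorithm~\ref{alg} for $K$ tasks with $\mu=(1+\beta)K-1$ and an
anchor minimizing
$M_\mu(a)+\frac{\mu\beta}{2(\mu-\beta)}\norm{a-\theta_0}_S^2$. Then:
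\begin{itemize}
\item[(i)] $F_\beta(\hat\theta)\le F^\star_N$ whenever
$\beta N\ge(1+\beta)K-1$;
\item[(ii)] $\displaystyle F^0-F_\beta(\hat\theta)\ \ge\
\frac{\beta K}{(1+\beta)K-1}\,\bigl(F^0-F^\star_K\bigr)$.
\end{itemize}
For each $K$ and $\beta$, neither the threshold in (i) nor the ratio in
(ii) can be improved by any blind rule, even in the quadratic regime.
\end{theorem}

At $\beta=1$, merging $K$ models is at least as good as the best joint
training on $2K-1$ tasks. On the same $K$ tasks, merging recovers a
fraction $K/(2K-1)>1/2$ of the joint gain.

\section{Optimality in the Quadratic Regime}\label{sec:quadratic}

Let $B_K$ be the infimum of the risk over blind rules for $K$ tasks.

\begin{theorem}[The optimal blind rule]\label{thm:quadratic}
In the quadratic regime, $B_K=\min_aM_{K-1}(a)$. Algorithm~\ref{alg} with
$\mu=K-1$ and a minimizing anchor attains this value. Moreover,
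\begin{equation}\label{eq:sandwich}
B_K\ \le\ \inf_\Theta\Bigl\{R(\Theta)+\tfrac12V(\Theta)\Bigr\}\ \le\
\frac{2K-1}{K-1}\,B_K,
\end{equation}
where the infimum is over joint rules for $K$ tasks.
\end{theorem}

By \eqref{eq:sandwich}, $K$ random tasks can be trained separately and
added with small loss if and only if they can be trained jointly with
small loss and small spread. The theorem also shows that no other
penalty beats the mean curvature. The next result shows how much other
penalties can lose.

\begin{proposition}[Diagonal penalties can fail on two tasks]\label{prop:diagonal}
For every $n\ge2$ there is a quadratic population on $\R^{2n}$, in which
$\theta_0=0$ has risk $\frac12$, such that the following hold for every
$K\ge2$.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg} with $a=0$ and $\mu=K-1$ has risk at most
$(K-1)/(2n)$.
\item[(b)] Let $q_L$ minimize $L(\theta)+\frac12\norm{\theta-a}_D^2$, for
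any anchor $a$ and any diagonal $D\succ0$. Then every merge
$u+\sum_k\Lambda_kq_{L_k}$ with diagonal $\Lambda_k$ has risk at least
$\frac12-\frac1{n+1}$. This holds even if $u$ and the $\Lambda_k$ depend
on all $K$ Hessians.
\end{itemize}
\end{proposition}

Part (b) covers isotropic and diagonal curvature penalties of any
strength, followed by task arithmetic or by averaging weighted with the
Hessian diagonals.

\section{Non-Convex Losses}\label{sec:nonconvex}

The proof of Theorem~\ref{thm:convex} averages joint solutions, which can
destroy them when the losses are not convex. We now take as anchor a
single \emph{pre-trained model}: the output of the joint rule on $N$
tasks independent of those to be merged. Define the degrees of freedom of
penalized fine-tuning by
\[
r_\mu=\E\tr\bigl[H_L(H_L+\mu S)^{-1}\bigr]\ \le\ \E\operatorname{rank}H_L .
\]
Let $\eta(\Theta)$ be the $W_2$ distance, in the norm $\norm{\cdot}_S$,
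from $\Law(\Theta)$ to the set of log-concave laws. This set includes
degenerate laws, such as point masses.

\begin{theorem}[Comparison without convexity]\label{thm:nonconvex}
Let $\Theta$ be a joint rule for $N$ tasks. Run Algorithm~\ref{alg} for
$K$ tasks with $\mu=K-1$ and an independent anchor drawn from
$\Law(\Theta)$.
\begin{itemize}
\item[(a)] If the losses take values in $[0,1]$, then
\[
R(\hat\theta)\le R(\Theta)+2\sqrt{\frac{\pi(K-1)\,r_{K-1}\,V(\Theta)}{N}} .
\]
\item[(b)] For arbitrary losses,
\[
R(\hat\theta)\le R(\Theta)+C(K-1)
\left(\frac{V(\Theta)\log^2(2dN)}{N}+\eta(\Theta)^2\right).
\]
\end{itemize}
\end{theorem}

The same rule satisfies both bounds. In (b), we may fix the seed of the
joint procedure before applying the theorem. Multimodality caused only by
random initialization is therefore harmless.

Part (b) rests on the following inequality. Bessel's inequality says that
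independent variables cannot all shift the \emph{mean} of a random vector
by much: $\sum_k\E|\E[X\mid L_k]-\E X|^2\le\E|X-\E X|^2$. For log-concave
$X$ the same is true of its entire \emph{law}.

\begin{theorem}[Bessel inequality in Wasserstein distance]\label{thm:transport}
Let $X$ be a log-concave random vector in $\R^d$. Let $L_1,\dots,L_N$ be
mutually independent random elements, coupled with $X$ in any way. Then
\[
\sum_{k=1}^N\E\,W_2^2\bigl(\Law(X\mid L_k),\Law(X)\bigr)
\le C\log^2(2dN)\;\E|X-\E X|^2 .
\]
\end{theorem}

\begin{example}[Rotation-invariant populations]
Suppose $S=I$ and $L\circ U$ has the law of $L$ for every orthogonal $U$.
Let $\Theta$ be any joint rule with $|\Theta|=\rho$. For a Haar-random
$U$, the rule $U\Theta(L_1\circ U,\dots,L_N\circ U)$ has the same risk and
is uniform on the sphere of radius $\rho$. Radial projection from the
uniform law on the ball gives $\eta^2\le2\rho^2/d^2$. Merging therefore
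loses at most $CK\rho^2(\log^2(2dN)/N+d^{-2})$, with no assumption on
convexity or rank.
\end{example}

The factor $r_{K-1}$ in (a), and a condition on the law in (b), are both
needed.

\begin{theorem}[The rank factor is necessary]\label{thm:lower}
For all integers $r,m\ge1$ there is a population of $[0,1]$-valued losses
on $\R^{rm}$, with Lipschitz Hessians and $\operatorname{rank}H_L=r$, such
that:
\begin{itemize}
\item[(a)] for every $N$, some joint rule has $R\le N/(2mr)$ and
$V\le384$;
\item[(b)] every blind rule for $K$ tasks has $R\ge\frac12-360\,m/K$,
while some constant model has risk $\frac12$.
\end{itemize}
\end{theorem}

In this population joint training handles order $mr$ tasks, and blind
training handles at most order $m$. At fixed accuracy and spread, this
matches Theorem~\ref{thm:nonconvex}(a). The worst-case cost of blindness
in the number of tasks is thus $\Theta(r)$ for non-convex losses of rank
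$r$, against $\Theta(1)$ for convex losses of any rank.

\section{Related Work}\label{sec:related}

The penalty in \eqref{eq:envelope} descends from elastic weight
consolidation \cite{ewc} and $L^2$-SP \cite{l2sp}. Penalties on the
effect of an update on other tasks' data were proposed for task
arithmetic by Yoshida et al.\ \cite{yoshida} and Porrello et al.\
\cite{porrello}. The closest analyses are those of Moayedikia
\cite{source} and Liu et al.\ \cite{liu}. Both bound interference when a
fixed proxy matrix dominates the curvature of each sibling. Lu et al.\
\cite{lu} bound the loss of a curvature-aware merge of given experts.
Task arithmetic is also known to agree with joint gradient descent up to
second-order terms in the step size \cite{crisostomi}. We know of no
earlier distribution-free guarantee against arbitrary joint procedures.

In distributed learning, Dobriban and Sheng \cite{wonder} compute the
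efficiency of one-shot ridge averaging under random designs. Arjevani and
Shamir \cite{arjevani} show that in the worst case one round of
subquadratic communication improves on a local solution by at most a
constant factor in suboptimality. Our guarantees are consistent with
theirs, since we give up a share of the gain or of the number of tasks.

Several ideas are borrowed. Optimizing a blind rule for quadratic losses
is a static team problem in the sense of Radner \cite{radner}. The form of
Theorem~\ref{thm:prophet}, and its rare-event extremal example, follow
classical prophet inequalities \cite{krengel}. The projection onto sums
of single-variable functions is due to Hoeffding \cite{hoeffding}.
Theorem~\ref{thm:convex}(ii) uses the stability of bagging \cite{soloff}
and the paired sample of \cite{steinke}. Minimizing a mean Moreau
envelope is an established way to learn an anchor \cite{pfedme}. Zhou et
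al.\ \cite{zhou} bound a population Moreau envelope by training loss plus
a complexity term, as we do. Their envelope acts on predictions, and
their models are linear with Gaussian data.

The proof of Theorem~\ref{thm:nonconvex}(a) is a vector contraction
argument in the spirit of \cite{maurer}. Theorem~\ref{thm:transport} runs
Marton's coupling method \cite{marton} along a discrete form of Eldan's
stochastic localization \cite{eldan}. The contraction of the denoising
kernel used there is familiar from the proximal sampler \cite{chen}.
Theorem~\ref{thm:lower} follows the principle that clustered solutions
obstruct stable algorithms \cite{gamarnik}.

\section{Conclusion}

For independent convex tasks, seeing the siblings is worth only a
constant factor once joint training is charged for its effect on other
tasks. Fine-tuning in the mean curvature metric and adding the centered
updates attains the best such factor among additive procedures. For
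non-convex tasks the factor can grow to the curvature rank, but it stays
polylogarithmic when the joint solution is log-concave.

The results have limits. They hold in expectation over independent tasks,
and our guarantee for all tasks at once costs a further factor $K$
(Remark~\ref{rem:markov}). The optimality claims and lower bounds concern
additive merges. Assumption~\ref{ass} is global, so it suits linearized
and single-layer fine-tuning better than the training of all layers. In
the non-convex case we assume that \eqref{eq:envelope} is solved globally,
and we make no claim about running time. Proposition~\ref{prop:diagonal}
shows that a diagonal optimizer statistic cannot in general replace $S$.
We do not know whether the logarithm in Theorem~\ref{thm:transport} is
necessary.

\appendix
\section{Proofs}

The change of variables $\theta\mapsto S^{1/2}\theta$ preserves risks,
spreads, $r_\mu$ and log-concavity. Except in the explicit examples, we
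therefore take $S=I$.

\begin{lemma}[Independent noise]\label{lem:noise}
Let $x$ be a random vector, possibly dependent on $L$. Let $z$ be
centered, square-integrable and independent of $(L,x)$. Then
$\E L(x+z)\le\E L(x)+\frac12\E|z|^2$, with equality in the quadratic
regime.
\end{lemma}

\begin{proof}
Integrate \eqref{eq:smooth} over $z$ with $(L,x)$ fixed. The linear term
vanishes, and the quadratic term becomes
$\frac12\tr(H_L\,\E zz^\top)$. Now integrate over $(L,x)$ and use
$\E H_L=I$.
\end{proof}

\begin{lemma}[Regularity of the envelope]\label{lem:lip}
Let $G_L=\mu H_L(H_L+\mu I)^{-1}$. For all $\theta,z,a,w$,
\[
\sqrt{L(\theta+z)}\le\sqrt{L(\theta)}+\frac{\norm{z}_{H_L}}{\sqrt2},
\qquad
\sqrt{L^\mu(a+w)}\le\sqrt{L^\mu(a)}+\frac{\norm{w}_{G_L}}{\sqrt2}.
\]
\end{lemma}

\begin{proof}
Since $L\ge0$, the right side of \eqref{eq:smooth} at $tz$ is nonnegative
for all real $t$. Hence
$(\nabla L(\theta)^\top z)^2\le2L(\theta)\norm{z}_{H_L}^2$, and the first
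inequality follows from \eqref{eq:smooth}.

Let $p$ attain $L^\mu(a)$, and use $p+z$ as a candidate for
$L^\mu(a+w)$. The first inequality and the triangle inequality in $\R^2$
give
\[
\sqrt{L(p+z)+\tfrac\mu2|p+z-a-w|^2}
\le\sqrt{L^\mu(a)}+\sqrt{\tfrac12\norm{z}_{H_L}^2+\tfrac\mu2|z-w|^2}.
\]
The minimum over $z$ of $\norm{z}_{H_L}^2+\mu|z-w|^2$ is
$\norm{w}_{G_L}^2$.
\end{proof}

In particular, $\E L(a)\le2\E L(\theta_0)+|a-\theta_0|^2$. Since
$\frac\mu2|p_L-a|^2\le L(a)$, the experts are square-integrable. This
remains true for an independent square-integrable random anchor.

\subsection{Proof of Theorem~\ref{thm:merge}}

Write $\hat\theta=p_{L_k}+z$ with $z=\sum_{j\ne k}(p_{L_j}-\bar p)$. The
vector $z$ is centered and independent of $L_k$, and
$\E|z|^2=(K-1)V(p)$. Lemma~\ref{lem:noise} gives \eqref{eq:merge}. Next,
\[
M_\mu(\bar p)\le\E L(p_L)+\frac\mu2V(p)=M_\mu(a)-\frac\mu2|\bar p-a|^2 .
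\]
The equality, at $\mu=K-1$, gives the second claim. The inequality shows
that a minimizing anchor has $\bar p=a$. \qed

\subsection{Proof of the bounds in Theorem~\ref{thm:convex}}

\emph{Part (i).} Define single-task rules $p^k$ by
$p^k_{L_k}=\E[\Theta\mid L_k]$. Each has mean $\E\Theta$. The vector
$p^k_{L_k}-\E\Theta$ is the orthogonal projection of $\Theta-\E\Theta$ onto
the centered square-integrable functions of $L_k$. By independence, these
$N$ subspaces are mutually orthogonal. Bessel's and Jensen's inequalities
give
\begin{equation}\label{eq:projection}
\sum_kV(p^k)\le V(\Theta),\qquad\frac1N\sum_k\E L(p^k_L)\le R(\Theta).
\end{equation}
For each $k$ we have $M_\mu(\E\Theta)\le\E L(p^k_L)+\frac\mu2V(p^k)$.
Average over $k$ and apply Theorem~\ref{thm:merge}. Sharpness is proved
in Appendix~\ref{app:sharp}.

\emph{Part (ii).} Permute the inputs of $\Theta$ uniformly at random. This
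preserves $R=R(\Theta)$ and $V=V(\Theta)$. It also ensures that
$\E L_1(\Theta)=R$, and that $A=\E[\Theta\mid L_1,\dots,L_N]$ is a
symmetric function of the tasks.

The public tasks are pairs $Z=(Z_j^+,Z_j^-)_{j=2}^N$, together with
$L_2',\dots,L_K'$. A \emph{run} for a task $L$ draws fresh uniform signs
$\epsilon_j$ and a fresh seed, and returns
$\Theta(L,Z_2^{\epsilon_2},\dots,Z_N^{\epsilon_N})$. Let $\hat g(L)$ be the
average of $N$ runs, and let $g(L)$ be its conditional mean given $L$ and
$Z$. The blind rule is
\[
\sum_{k=1}^K\hat g(L_k)-\sum_{k=2}^K\hat g(L_k').
\]
Each run, paired with $L$, has the law of $(\Theta,L_1)$. By convexity,
$\E L(\hat g(L))\le R$. Since the runs are conditionally independent,
$\E|\hat g(L)-g(L)|^2\le V/N$.

Introduce a further independent pair $Z_1^\pm$, and set
$h(\epsilon)=A(Z_1^{\epsilon_1},\dots,Z_N^{\epsilon_N})$ and
$h_j=\E_\epsilon[\epsilon_jh(\epsilon)]$. Bessel's inequality on the cube
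gives $\sum_j\E|h_j|^2\le\E|A-\E A|^2\le V$. The $N$ terms are equal by
symmetry, and $2h_1=g(Z_1^+)-g(Z_1^-)$. Thus, for independent tasks
$L,L'$,
\[
\E|\hat g(L)-\hat g(L')|^2\le\frac{4V}N+\frac{2V}N .
\]
Given $Z$, the differences $\hat g(L_k)-\hat g(L_k')$ for $k\ge2$ are
centered, independent of one another, and independent of
$(L_1,\hat g(L_1))$. Lemma~\ref{lem:noise}, applied conditionally on $Z$,
bounds the expected loss on task~1 by $R+3(K-1)V/N$. By symmetry the same
bound holds for each task. \qed

\subsection{Proof of the bounds in Theorem~\ref{thm:prophet}}

For a single-task rule $p$, put
\[
\Psi_\nu(p)=\E L(p_L)+\frac\nu2V(p)+\frac\beta2|\E p_L-\theta_0|^2,
\qquad\psi(\nu)=\inf_p\Psi_\nu(p).
\]
Let $\gamma=\mu\beta/(\mu-\beta)$. It is positive because $K\ge2$, and
$\mu\gamma/(\mu+\gamma)=\beta$. Hence
\[
\Psi_\mu(p)=\min_a\Bigl\{\E\Bigl[L(p_L)+\frac\mu2|p_L-a|^2\Bigr]
+\frac\gamma2|a-\theta_0|^2\Bigr\}.
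\]
Minimizing over $p$ first shows that the experts of the algorithm attain
$\psi(\mu)$. The anchor exists because $M_\mu$ is nonnegative and, by
Fatou's lemma, lower semicontinuous. Since
$\E|\hat\theta-\theta_0|^2=|\bar p-\theta_0|^2+KV(p)$, inequality
\eqref{eq:merge} yields $F_\beta(\hat\theta)\le\psi(\mu)$.

For any joint rule on $N$ tasks, \eqref{eq:projection} gives
$F_\beta(\Theta)\ge\frac1N\sum_k\Psi_{\beta N}(p^k)$. So
$F_N^\star\ge\psi(\beta N)$, and (i) follows because $\psi$ is
nondecreasing.

For (ii), let $t=\beta K/\mu\in(0,1)$. For a constant model $u$ and a
single-task rule $p$, convexity and $\mu t^2=t\beta K$ give
\[
\Psi_\mu\bigl((1-t)u+tp\bigr)\le(1-t)F_\beta(u)+t\,\Psi_{\beta K}(p).
\]
Taking infima, $F_\beta(\hat\theta)\le\psi(\mu)\le(1-t)F^0+tF_K^\star$.
\qed

\subsection{Proof of Theorem~\ref{thm:quadratic}}

Consider a blind rule $\Theta$ for $K$ tasks. For a lower bound on its
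risk, we may fix the seed. With $p^k$ as above, additivity gives
$\Theta=p^k_{L_k}+\sum_{j\ne k}(p^j_{L_j}-\E\Theta)$. The equality case of
Lemma~\ref{lem:noise} yields
\begin{equation}\label{eq:identity}
R(\Theta)=\frac1K\sum_k\Bigl[\E L(p^k_L)+\frac{K-1}2V(p^k)\Bigr],
\qquad V(\Theta)=\sum_kV(p^k).
\end{equation}
Each bracket is at least $M_{K-1}(\E\Theta)$. The function $M_{K-1}$ is a
nonnegative quadratic, so it attains its minimum. Theorem~\ref{thm:merge}
shows that the algorithm achieves this value.

The left inequality of \eqref{eq:sandwich} follows from
Theorem~\ref{thm:convex}(i) with $N=K$. For the right inequality, take
$\Theta=\hat\theta$. By \eqref{eq:identity} and $L\ge0$, we have
$\frac12V(\hat\theta)\le\frac K{K-1}B_K$. \qed

\subsection{Sharpness in Theorems~\ref{thm:convex} and~\ref{thm:prophet}}
\label{app:sharp}

Let $d=1$, $\theta_0=0$ and $0<\delta<1$. With probability $\delta$ a task
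is \emph{stiff}: $L(\theta)=\theta^2/(2\delta)$, and we set $s=0$.
Otherwise $L(\theta)=\frac\delta2(\theta-s/\delta)^2$ for a uniform sign
$s$. Then $S=1+\delta(1-\delta)\ge1$, and $F^0=\E L(0)$ by symmetry and
convexity.

Every task satisfies $L(\theta)\ge L(0)-s\theta$. Since $\E s=0$ and
$\E s^2\le1$, every single-task rule has
$\E L(p_L)\ge F^0-\sqrt{V(p)}$. Fixing the seed and using
\eqref{eq:identity}, we find that every blind rule for $K$ tasks has
\begin{equation}\label{eq:blindlower}
F_\beta\ge F^0-\frac1{2((1+\beta)K-1)},\qquad R\ge F^0-\frac1{2(K-1)}.
\end{equation}
Now consider the joint rule that returns $0$ if any of its $N$ tasks is
stiff, and $\sum_ks_k/(\beta N)$ otherwise. It has mean zero, and as
$\delta\to0$,
\[
F_\beta-F^0=\frac{(1-\delta)^N}{N}
\Bigl(\frac{\delta+\beta S}{2\beta^2}-\frac1\beta\Bigr)
\longrightarrow-\frac1{2\beta N},
\qquad V\longrightarrow\frac1{\beta^2N}.
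\]
Comparison with \eqref{eq:blindlower} proves both sharpness claims of
Theorem~\ref{thm:prophet}. For Theorem~\ref{thm:convex}(i), take
$\beta=(K-1)/N$. Then $R+\frac{K-1}{2N}V-F^0\to-\frac1{2(K-1)}$, while $V$
stays bounded away from zero. A smaller coefficient would contradict
\eqref{eq:blindlower}. \qed

\subsection{Proof of Proposition~\ref{prop:diagonal}}

Write $\theta=(x,y)\in\R^n\times\R^n$. A task is a uniform pair
$(i,s)\in\{1,\dots,n\}\times\{\pm1\}$, with loss
\[
L_{i,s}(x,y)=\tfrac12(x_i-s)^2+\tfrac n2\sum_{j\ne i}(x_j+y_j)^2 .
\]
Then $\norm{(x,y)}_S^2=\frac1n|x|^2+(n-1)|x+y|^2$. The point
$s(e_i,-e_i)$ has zero loss and squared $S$-norm $1/n$. So
$M_{K-1}(0)\le(K-1)/(2n)$, which proves (a).

With a diagonal penalty, the objective splits into a function of $x_i$ and
a function of the other coordinates that does not involve $s$. Hence $s$
affects only the coordinate $x_i$ of $q_L$. Condition on the indices
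$i_1,\dots,i_K$, which determine the Hessians. The merge then has the form
$v+\sum_ks_kw_k(e_{i_k},0)$ for a fixed vector $v$ and fixed numbers $w_k$.
By orthogonality of the signs, the expected loss of task $k$ is at least
\[
\tfrac12(1-w_k)^2+\tfrac n2\sum_{l:\,i_l\ne i_k}w_l^2 .
\]
Suppose the indices are not all equal, which has probability at least
$1-1/n$. Then each $l$ occurs in at least one of these sums. The average
loss is therefore at least
$\min_w\{\frac12(1-w)^2+\frac n2w^2\}=\frac n{2(n+1)}$. Multiplying by
$1-1/n$ gives (b). \qed

\subsection{Proof of Theorem~\ref{thm:transport}}

We use three published facts.
\begin{itemize}
\item[(F1)] A convolution of log-concave laws is log-concave
\cite{prekopa}.
\item[(F2)] A log-concave vector satisfies $\E|Z|^4\le C(\E|Z|^2)^2$
\cite{borell}.
\item[(F3)] If $\pi\propto e^{-U}$ with $U$ smooth and
$\nabla^2U\succeq I/s$, then
\[
W_2^2(\nu,\pi)\le2s\KL(\nu\|\pi)
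\le s^2\int\Bigl|\nabla\log\frac{d\nu}{d\pi}\Bigr|^2d\nu .
\]
The first inequality holds for every law $\nu$, and the second for $\nu$
with a smooth positive density \cite{bakry,otto}.
\end{itemize}
We may assume that $\E X=0$ and $\E|X|^2=1$. Put
\[
s_j=2^{-j}N^3\quad(0\le j\le J),\qquad J=\lceil\log_2(dN^4)\rceil,
\]
so that $ds_J\le1/N$. Let $Z_j=X+B_{s_j}$, where $B$ is a standard Brownian
motion independent of $(X,L_1,\dots,L_N)$. Write $P_j=\Law(Z_j)$ and
$Q_j^k=\Law(Z_j\mid L_k)$. For two families of random laws, define
\[
\mathcal W(Q,Q')=\Bigl(\frac1N\sum_k\E\,W_2^2(Q^k,Q'^k)\Bigr)^{1/2}.
\]
By Minkowski's inequality, $\mathcal W$ satisfies the triangle inequality.

\emph{Step 1: information at each scale.} By independence of the $L_k$
and data processing,
\begin{equation}\label{eq:info}
\sum_kI(L_k;Z_j)\le I(L_1,\dots,L_N;Z_j)\le I(X;Z_j)\le\frac1{2s_j}.
\end{equation}
The last step uses
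$I(X;Z_j)\le\E\KL\bigl(\mathcal N(X,s_jI)\,\|\,\mathcal N(0,s_jI)\bigr)$.

\emph{Step 2: denoising is a contraction.} Let $T_j(z)$ be the law of
$Z_{j+1}$ given $Z_j=z$, and put $s=s_{j+1}=s_j-s_{j+1}$. The density of
$T_j(z)$ is proportional to $f(y)\exp(-|y-z|^2/(2s))$, where $f$ is the
density of $P_{j+1}$. The function $f$ is smooth, positive and, by (F1),
log-concave. So (F3) applies to $\pi=T_j(z)$.

For $\nu=T_j(z')$, the gradient in (F3) is the constant $(z'-z)/s$. Hence
$W_2(T_j(z'),T_j(z))\le|z'-z|$. Mixing over an optimal coupling gives
\begin{equation}\label{eq:contract}
W_2(\nu T_j,\nu'T_j)\le W_2(\nu,\nu')\qquad\text{for all }\nu,\nu'.
\end{equation}

\emph{Step 3: the cost of one scale.} The laws $Q_{j+1}^k$ and $Q_j^kT_j$
are the mixtures, over $z\sim Q_j^k$, of $\Law(Z_{j+1}\mid Z_j=z,L_k)$ and
of $T_j(z)$. Joint convexity of $W_2^2$ and (F3) give
\[
\E\,W_2^2(Q_{j+1}^k,Q_j^kT_j)\le2s_{j+1}\,I(L_k;Z_{j+1}\mid Z_j)
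\le2s_{j+1}\,I(L_k;Z_{j+1}).
\]
The second inequality holds because $Z_j$ is $Z_{j+1}$ plus independent
noise. By \eqref{eq:info}, $\mathcal W(Q_{j+1},Q_jT_j)\le N^{-1/2}$. Set
$\tilde Q^k=Q_0^kT_0\cdots T_{J-1}$. Telescoping with \eqref{eq:contract}
yields
\[
\mathcal W(Q_J,\tilde Q)\le JN^{-1/2}.
\]

\emph{Step 4: the coarsest scale.} Since $P_J=P_0T_0\cdots T_{J-1}$, data
processing and \eqref{eq:info} give
\[
\frac1N\sum_k\E\KL(\tilde Q^k\|P_J)\le\frac1N\sum_kI(L_k;Z_0)
\le\frac1{2N^4}.
\]
Choose $k$ uniformly. Given $k$ and $L_k$, draw $(Y,Y')$ from a maximal
coupling of $\tilde Q^k$ and $P_J$. Pinsker's and Jensen's inequalities
give $\Pr(Y\ne Y')\le N^{-2}$. Because $\E\tilde Q^k=P_J$, both $Y$ and
$Y'$ have unconditional law $P_J$. This law is log-concave, with second
moment at most $2$. By Cauchy--Schwarz and (F2),
\[
\mathcal W(\tilde Q,P_J)^2\le\E|Y-Y'|^2
\le\bigl(\E|Y-Y'|^4\,\Pr(Y\ne Y')\bigr)^{1/2}\le C/N.
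\]

\emph{Step 5: the finest scale.} Adding $B_{s_J}$ moves any law by at most
$\sqrt{ds_J}\le N^{-1/2}$ in $W_2$. Together with Steps 3 and 4, this
bounds the $\mathcal W$-distance between $(\Law(X\mid L_k))_k$ and
$\Law(X)$ by $(J+C)N^{-1/2}$. Square and multiply by $N$. \qed

\subsection{Proof of Theorem~\ref{thm:nonconvex}}

Write $\mu=K-1$, $P=\Law(\Theta)$ and $V=V(\Theta)$. Theorem~\ref{thm:merge},
applied conditionally on the anchor, gives
$R(\hat\theta)\le\int M_\mu\,dP=\E M_\mu(\Theta)$. We bound this integral in
two ways.

\emph{Part (a).} Translate so that $\E\Theta=0$, and let $f_k=L_k^\mu$.
Then $0\le f_k\le L_k\le1$, so Lemma~\ref{lem:lip} gives
\begin{equation}\label{eq:lip}
|f_k(a)-f_k(a')|\le\sqrt2\,\norm{a-a'}_{G_{L_k}}.
\end{equation}
Let $\epsilon_k$ be independent uniform signs and $g_k$ independent
standard Gaussians. For $t>0$,
\begin{align*}
\E M_\mu(\Theta)-R(\Theta)-tV
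&\le\E\sup_a\Bigl\{M_\mu(a)-\frac1N\sum_kf_k(a)-t|a|^2\Bigr\}\\
&\le2\,\E\sup_a\Bigl\{\frac1N\sum_k\epsilon_kf_k(a)-\frac t2|a|^2\Bigr\}\\
&\le2\,\E\sup_a\Bigl\{\frac{\sqrt{\pi/2}}N\sum_kg_kf_k(a)-\frac t2|a|^2\Bigr\}.
\end{align*}
The second line is symmetrization with an independent sample of tasks.
The third is Jensen's inequality, conditionally on the signs of the $g_k$.
By continuity, the suprema may be taken over a countable dense set.

We use the Sudakov--Fernique inequality in the following form
\cite{chatterjee}. If Gaussian processes $X_a,Y_a$ on a countable set have
equal means, and
$\operatorname{Var}(X_a-X_{a'})\le\operatorname{Var}(Y_a-Y_{a'})$ for all
$a,a'$, then $\E\sup_aX_a\le\E\sup_aY_a$. Condition on the tasks. By
\eqref{eq:lip}, the last process above is dominated in this sense by
\[
Y_a=\xi^\top a-\frac t2|a|^2,\qquad
\xi\sim\mathcal N\Bigl(0,\frac\pi{N^2}\sum_kG_{L_k}\Bigr).
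\]
We have $\sup_aY_a=|\xi|^2/(2t)$ and $\E\tr G_L=\mu r_\mu$. Therefore
\[
\E M_\mu(\Theta)\le R(\Theta)+tV+\frac{\pi\mu r_\mu}{tN}.
\]
Optimizing over $t$ proves (a).

\emph{Part (b).} Let $Q^k=\Law(\Theta\mid L_k)$. Integrate the inequality
$L_k^\mu(a)\le L_k(x)+\frac\mu2|x-a|^2$ against an optimal coupling of
$x\sim Q^k$ and $a\sim P$. Averaging over $L_k$ and $k$ gives
\begin{equation}\label{eq:coupling}
\int M_\mu\,dP\le R(\Theta)+\frac\mu2\,\mathcal W(Q,P)^2 .
\end{equation}
Fix $\eta'>\eta(\Theta)$. On an extension of the probability space there is
a log-concave vector $X$ with $\E|X-\Theta|^2\le\eta'^2$. Replacing
$\Theta$ by $X$ moves each of $Q$ and $P$ by at most $\eta'$ in
$\mathcal W$. Also $(\E|X-\E X|^2)^{1/2}\le\sqrt V+\eta'$.
Theorem~\ref{thm:transport} now yields
\[
\mathcal W(Q,P)\le2\eta'+\frac{C\log(2dN)}{\sqrt N}\bigl(\sqrt V+\eta'\bigr).
\]
Point masses are log-concave, so $\eta(\Theta)\le\sqrt V$. Let
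$\eta'\downarrow\eta(\Theta)$ and substitute in \eqref{eq:coupling}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The population.} Take a maximal $2$-separated subset of the ball of
radius $4$ in $\R^r$. The balls of radius $2$ around its points cover that
ball, so it has at least $2^r$ points. Label $2^r$ of them as codewords
$c_\sigma$, $\sigma\in\{\pm1\}^r$. Let $\varphi(x)=(1-4|x|^2)_+^3$. This
function vanishes for $|x|\ge\frac12$, has a Lipschitz Hessian, and
satisfies $\nabla^2\varphi\succeq-24I$.

Split $\theta$ into blocks $\theta^{(1)},\dots,\theta^{(m)}\in\R^r$. A task
is a uniform triple $(j,i,b)$ with $j\le m$, $i\le r$ and $b=\pm1$. Its
loss is
\[
L_{j,i,b}(\theta)=1-\sum_{\sigma:\,\sigma_i=b}\varphi(\theta^{(j)}-c_\sigma).
\]
The task asks that block $j$ hold a codeword whose $i$th bit is $b$. The
bumps have disjoint supports, so the loss lies in $[0,1]$. We may take
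$H_L$ to be $24$ times the projection onto block $j$, and then
$S=(24/m)I$. A constant model with a codeword in each block has risk
$\frac12$.

\emph{Part (a).} In each block, choose the codeword whose $i$th bit is the
one first requested, or $+1$ if there is no request. A task has zero loss
unless another task requests the opposite bit at the same $(j,i)$. This has
probability at most $N/(2mr)$. Moreover $V\le(24/m)\cdot16m=384$.

\emph{Part (b).} Say that a task \emph{succeeds} if its loss is below $1$.
Fix the seed, all the pairs $(j_k,i_k)$, and a block $j$. Let
$A=\{k:j_k=j\}$, and fix also the bits of the tasks outside $A$. A blind
rule then has
\[
\theta^{(j)}=v+\sum_{k\in A}b_ku_k
\]
for fixed vectors $v,u_k$ and independent uniform signs $b_k$.

Suppose first that $|u_k|\le\frac12$. Flipping $b_k$ moves $\theta^{(j)}$
by at most $1$. The success regions for the two values of $b_k$ are unions
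of open balls of radius $\frac12$ around different codewords. Any point of
one is more than $1$ away from any point of the other. So task $k$ succeeds
with probability at most $\frac12$.

Let $h$ be the number of remaining tasks in $A$. Any success requires
$|\theta^{(j)}|<\frac92$. From these $h$ tasks form
$g=\lfloor h/324\rfloor$ disjoint groups of size $324$. For one group, let
$X=\sum b_ku_k$. Then
\[
\E|X|^2=\sum|u_k|^2>81,\qquad\E|X|^4\le3(\E|X|^2)^2 .
\]
The Paley--Zygmund inequality gives $\Pr(|X|>\frac92)\ge\frac3{16}$. Hence,
with probability at least $1-(13/16)^g$, some group has $|X|>\frac92$.

On this event, negating all signs in the first such group is a
measure-preserving involution. It moves $\theta^{(j)}$ by more than $9$, so
at most one of two paired outcomes has $|\theta^{(j)}|<\frac92$. Each of
the $h$ tasks therefore succeeds with probability at most
$\frac12+\frac12(13/16)^g$.

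The expected number of successes in $A$ is at most
\[
\frac{|A|}2+162\,(g+1)\Bigl(\frac{13}{16}\Bigr)^g\le\frac{|A|}2+360,
\]
because $(g+1)(13/16)^g$ is largest at $g=4$, where it is below $2.2$.
Summing over the blocks, at most $K/2+360m$ tasks succeed in expectation.
Every other task has loss $1$, which proves (b). \qed

\end{document}
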